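\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\train}{\texttt{FLT}}
\newcommand{\remove}{\texttt{FedRemoval}}

\begin{document}
\title{A Short Proof of the Removal--Retraining Bound in Forgettable Federated Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated unlearning removes a client's influence from a trained model without retraining it. Jin, Chen, Zhang, and Li do this with one approximate Newton step on the server, and their main theorem bounds the mean squared distance to the retrained model by three terms. We derive such a bound from one scalar recursion and one matrix identity, with no client-drift estimate, no perturbation bound for inverses, and no imported convergence theorem. The inequality as printed is false in general: it omits a factor from its third term and uses one error constant for two different training runs. We give a counterexample for each defect. We prove the repaired theorem under the hypotheses used in the original proof, with explicit constants. We also prove the printed inequality, constants included, whenever the removed client holds at most two fifths of the data and the relative Hessian error is at most one.
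\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{client} in federated learning (FL) may withdraw its data after training has ended. Jin, Chen, Zhang, and Li~\cite{jin} prepare for this by training a linearized network with FedAvg~\cite{mcmahan}, a stage they call \train{}. Their removal stage, \remove{}, takes a Newton step whose Hessian comes from the server's own data. Their main result~\cite[Theorem~2]{jin}, which they label informal, compares the resulting weight $\hw^-$ with the retrained weight $\hw^r$. It asserts that, in the limit of many iterations,
\begin{equation}
\label{eq:printed}
\E\|\hw^- -\hw^r\|^2\le 4\Delta+\frac{4\xi_{\tF}}{B\beta}+4\rho^2,
\qquad \rho=\frac{\|\Delta G\|}{\lambda_{\min}(H_p)}.
\end{equation}
The terms, defined in Sec.~\ref{sec:prelim}, account for FedAvg, for stochastic gradient descent (SGD) on the server, and for the substituted Hessian.

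The argument in~\cite{jin} is the only one we know for this bound; related results are discussed in supplementary material~B. It has three separate parts:
\begin{itemize}
\item \textbf{Client drift}: FedAvg is analyzed by the method of~\cite{scaffold}, with perturbed strong convexity and a second recursion for the distance between local and global weights.
\item \textbf{Server optimization}: A further convergence theorem is imported from~\cite{golatkar}.
\item \textbf{Hessian substitution}: Two Newton steps, taken at different points with different Hessians, are compared by perturbing a matrix inverse.
\end{itemize}
This suggests a question:
\begin{center}
\fbox{\parbox{0.75\linewidth}{\centering\itshape Can a single elementary estimate handle training, retraining, and removal?}}
\end{center}

It can. We follow the clients' mean squared distance to a fixed point. Averaging never increases this quantity, so drift need not be estimated. The server's SGD is the case of one client. Finally, the error of the Newton step has an exact formula when it is measured from the optimum on the retained data.

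Our contributions are as follows:
\begin{itemize}
\item \textbf{A short, self-contained proof}: Theorem~\ref{thm:main} is the three-term bound with its constants repaired. It holds for every $\rho$ and every target client.
\item \textbf{The printed constants}: Corollary~\ref{cor:printed} gives \eqref{eq:printed} itself when the target's share of the data is at most $2/5$ and either $\rho\le1$ or $\Delta\le3/2$.
\item \textbf{The need for a repair}: We do not prove \eqref{eq:printed} without restriction, because it is false. It remains false if its right side is multiplied by any absolute constant.
\end{itemize}

Sec.~\ref{sec:prelim} fixes the setting, Sec.~\ref{sec:main} states the results, and Sec.~\ref{sec:examples} gives the counterexamples. The supplementary material contains the notation, the attribution of ideas, and the complete proofs.

\section{Preliminaries}
\label{sec:prelim}
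Datasets and initial weights are fixed, and expectations are over the algorithms' sampling. Matrix norms are spectral norms.

\subsection{FedAvg on a Linearized Model}
The model $\widetilde f(x;w)$ is affine in $w$, with Jacobian $J(x)$. Each of $C\ge2$ clients holds a dataset $\cD_k$ of size $n_k\ge1$, with one-hot labels. Client $k$ has weight $p_k=n_k/\sum_j n_j$ and loss
\[
\cL_k(w)=\frac1{2n_k}\sum_{(x,y)\in\cD_k}\|\widetilde f(x;w)-y\|^2+\frac\mu2\|w\|^2,\qquad \mu>0.
\]
Its Hessian is $G(\cD_k)+\mu I$, where $G(\cD)=|\cD|^{-1}\sum_{x\in\cD}J(x)^\top J(x)$.

In a round of FedAvg, each client starts from the server's weight and takes $M$ steps $w\leftarrow w-\eta_l g$, where $g$ is a stochastic gradient of its loss. The server then averages the results with weights $p_k$. Let $\hw$ be the output after $R$ rounds, and let $w^*$ minimize $\sum_kp_k\cL_k$.

Let $c$ be the target client and $\cD^-$ the data of the other clients. Retraining runs the same algorithm on those clients with weights $\widetilde p_k=p_k/(1-p_c)$ and returns $\hw^r$. Its objective $\cL_-=\sum_{k\ne c}\widetilde p_k\cL_k$ has minimizer $w_-^*$. Put $\delta=\|w^*-w_-^*\|$ and
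\begin{align*}
\sigma_{\cL}&=\sum_kp_k\{\cL_k(w^*)-\min\cL_k\}, &
\Delta&=\frac{4\sigma_{\cL}}\mu+\frac{120\sigma^2}{\mu\beta M},\\
\sigma_{\cL}^-&=\sum_{k\ne c}\widetilde p_k\{\cL_k(w_-^*)-\min\cL_k\}, &
\Delta_-&=\frac{4\sigma_{\cL}^-}\mu+\frac{120\sigma^2}{\mu\beta M},
\end{align*}
with $\beta$ and $\sigma$ as in Assumption~\ref{ass}. Thus $\Delta$ is the constant of~\cite{jin}, and $\Delta_-$ is the same constant for the retraining run.

\subsection{Unlearning with the Server's Hessian}
The server holds a dataset $\cD_p$ with inputs $x_p^1,\dots,x_p^{n_p}$. Define
\[
\tF_i(v)=\frac12\|J(x_p^i)v\|^2+\frac\mu2\|v\|^2-\langle\nabla\cL_-(\hw),v\rangle,
\qquad \tF=\frac1{n_p}\sum_i\tF_i.
\]
The Hessian of $\tF$ is $H_p=G(\cD_p)+\mu I$, and its minimizer is $v^*=H_p^{-1}\nabla\cL_-(\hw)$. The Hessian of $\cL_-$ is $H_p+\Delta G$, where $\Delta G=G(\cD^-)-G(\cD_p)$. \remove{} computes SGD iterates $v_0,\dots,v_T$ for $\tF$ with step size $\eta_r$, and returns $\hw^-=\hw-v_T$. Set
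\[
\xi_0=\min\tF-\frac1{n_p}\sum_i\min\tF_i,\qquad \xi=\E\xi_0.
\]

The quantity in \eqref{eq:printed} is $\xi_{\tF}=\tF(w^*)-n_p^{-1}\sum_i\min\tF_i$. In~\cite{jin}, this $w^*$ can be read as the training optimum or as the minimizer of $\tF$. Under both readings $\xi_0\le\xi_{\tF}$, and our results cover both. Since $\xi_{\tF}$ depends on $\hw$, we take its expectation in \eqref{eq:printed}. As in the proof in~\cite{jin}, the limit is $R,T\to\infty$.

\begin{assumption}[Standing hypotheses]
\label{ass}
\leavevmode
\begin{enumerate}
\item The Hessians of all $\cL_k$ and all $\tF_i$ are at most $\beta I$.
\item In both FedAvg runs, $0<\eta_l\le1/(\beta M)$. The gradient $g$ used by client $k$ at an iterate $w$ satisfies $\E[g\mid w]=\nabla\cL_k(w)$ and $\E\|g-\nabla\cL_k(w)\|^2\le\sigma^2$.
\item On the server, $0<\eta_r\le\mu/\beta^2$. Each step averages $\nabla\tF_i$ over a uniform batch of $B$ indices, drawn with or without replacement. Batches are independent of one another and of the FedAvg runs.
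\end{enumerate}
\end{assumption}
These are the hypotheses of the two convergence lemmas that~\cite{jin} applies, its Lemmas~1 and~10. The latter takes $\eta_r=\mu/\beta^2$. We use neither lemma.

\section{Bounding the Pipeline}
\label{sec:main}

\subsection{Training (\train)}
For a function $h$, write $\overline h=h-\min h$. The following lemma is the only convergence estimate we need.

\begin{lemma}[Distance to a fixed point]
\label{lem:one}
Let $h_k$ be quadratics with Hessians between $\mu I$ and $\beta I$. Run FedAvg on them from $w^0$, with any probability weights $p_k$ and step size $0<\eta\le1/\beta$. Suppose that at every local step of client $k$,
\begin{equation}
\label{eq:moment}
\E[g\mid w]=\nabla h_k(w),\qquad \E\|g\|^2\le2\beta\,\E\overline h_k(w)+s^2.
\end{equation}
Then, for every fixed $u$, the output $w^R$ satisfies
\[
\E\|w^R-u\|^2\le(1-\eta\mu)^{RM}\|w^0-u\|^2+\frac2\mu\sum_kp_k\overline h_k(u)+\frac{\eta s^2}\mu.
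\]
\end{lemma}
We apply it with $u=w^*$ for training, $u=w_-^*$ for retraining, and $u=v^*$ for removal.

\subsection{Removal (\remove)}
Because $\cL_-$ is quadratic, $\nabla\cL_-(\hw)=(H_p+\Delta G)(\hw-w_-^*)$. Multiplying by $H_p^{-1}$ and rearranging gives
\begin{equation}
\label{eq:newton}
\hw-v^*-w_-^*=-H_p^{-1}\Delta G\,(\hw-w_-^*).
\end{equation}
So the exactly solved removal step multiplies the distance to $w_-^*$ by at most $\rho$, whatever $\hw$ is.

\subsection{Main Guarantee}
\begin{theorem}[Distance between removal and retraining]
\label{thm:main}
Under Assumption~\ref{ass},
\begin{equation}
\label{eq:mainA}
\E\|\hw^- -\hw^r\|^2\le
\underbrace{\Delta_-}_{\text{FedAvg}}
+\underbrace{\frac{2\xi}{B\beta}}_{\text{server SGD}}
+\underbrace{(2\Delta+4\delta^2)\rho^2}_{\text{Hessian}}
+\varepsilon_{R,T}.
\end{equation}
Moreover, with $\gamma=\frac12\bigl(1+\frac1{1-p_c}\bigr)$,
\begin{equation}
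\label{eq:mainB}
\E\|\hw^- -\hw^r\|^2\le\gamma\Delta+\frac{2\xi}{B\beta}+2\gamma\Delta\rho^2+\varepsilon_{R,T}.
\end{equation}
Here $\varepsilon_{R,T}=O\bigl((1-\eta_l\mu)^{RM}+(1-\eta_r\mu)^T\bigr)$, with a constant independent of $R$ and $T$.
\end{theorem}
Supplementary material~C proves the lemma and the theorem. The three terms come from the following consequence of \eqref{eq:newton}:
\begin{equation}
\label{eq:split}
\hw^- -\hw^r=\underbrace{(w_-^*-\hw^r)-H_p^{-1}\Delta G\,(\hw-w_-^*)}_{e}-\underbrace{(v_T-v^*)}_{z_T}.
\end{equation}

\begin{corollary}[The printed inequality]
\label{cor:printed}
Under Assumption~\ref{ass}, suppose that $p_c\le2/5$ and that either $\rho\le1$ or $\Delta\le3/2$. Then \eqref{eq:printed} holds up to the vanishing term $\varepsilon_{R,T}$.
\end{corollary}
\begin{proof}
We have $\gamma\le4/3$ and $\xi\le\E\xi_{\tF}$. The third term of \eqref{eq:mainB} is at most $8\Delta/3$ if $\rho\le1$, and at most $4\rho^2$ if $\Delta\le3/2$.
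\end{proof}

\subsection{Discussion}
\begin{itemize}
\item \textbf{What is repaired.} The proof in~\cite{jin} reaches $\rho^2$ times an unspecified constant, which the statement leaves out. It also writes $\Delta$ for the error of both FedAvg runs. Bound \eqref{eq:mainA} supplies a valid constant and distinguishes the runs. Its first two coefficients are $1$ and $2$ in place of $4$ and $4$.
\item \textbf{The intended regime.} In~\cite{jin}, $\Delta G$ is expected to be small. Corollary~\ref{cor:printed} applies, for example, to three or more clients of equal size as soon as $\|\Delta G\|\le\mu$.
\item \textbf{What the bound certifies.} When $p_c\le2/5$, even the unmodified weight satisfies \eqref{eq:printed}: by \eqref{eq:sum} below, $\E\|\hw-\hw^r\|^2\le3\gamma\Delta+o(1)\le4\Delta+o(1)$. The benefit of removal shows in \eqref{eq:mainA}, where $\Delta$ and $\delta^2$ are multiplied by $\rho^2$.
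\end{itemize}

\section{Counterexamples}
\label{sec:examples}
Neither of the two conditions in Corollary~\ref{cor:printed} can simply be deleted. Both examples use two classes, scalar $x$ and $w$, and the linear model $\widetilde f(x;w)=(xw,0)$. A client holding copies of a single sample has $\sigma=0$ and Hessian $x^2+\mu$. Its minimizer is $x/(x^2+\mu)$ for the first class and $0$ for the second. All iterations below are deterministic and satisfy Assumption~\ref{ass}, with $\eta_r=\mu/\beta^2$ and zero initial weights. Each configuration has positive probability under IID sampling from a suitable finite distribution.

\subsection{Large Hessian Error}
Let $\kappa>2$ and $\mu=\kappa^{-2}$. Three clients each hold one sample with $x=\sqrt{\kappa-1}/\kappa$. The target's sample is in the first class and the other two are in the second. The server holds one sample with $x=1/\kappa$. Take $\beta=1/\kappa$, $M=B=1$, and $\eta_l=1/\beta$.

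Every client has Hessian $\beta$ and reaches its own minimizer in one step. Hence
\[
\hw=w^*=\delta=\frac{\sqrt{\kappa-1}}3,\qquad \hw^r=w_-^*=0,\qquad \rho=\frac{\kappa-2}2.
\]
Also $\sigma_{\cL}=\frac\beta2\{\frac13(2\delta)^2+\frac23\delta^2\}=\beta\delta^2$, so $\Delta=4\kappa\delta^2$. By \eqref{eq:newton}, $v^*=(1+\rho)\delta$, and the left side of \eqref{eq:printed} tends to $\rho^2\delta^2$. Since $H_p=2\mu$, the two readings of $\xi_{\tF}$ give $\mu\rho^2\delta^2$ and $0$. The ratio of the right side of \eqref{eq:printed} to the left side is therefore at most
\[
\frac{64\kappa}{(\kappa-2)^2}+\frac4\kappa+\frac{36}{\kappa-1}.
\]
This is below $0.11$ at $\kappa=1000$ and tends to zero as $\kappa\to\infty$, although $p_c=1/3$.

The constant in the proof in~\cite{jin} is a bound on a squared gradient norm. Reinserting that norm does not help, because every client's gradient at $\hw$ has norm at most $2\beta\delta<1$.

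\subsection{Large Target Client}
Let $\mu=1$, $\beta=3$, $M=2$, and $\eta_l=1/6$. Two retained clients hold one first-class sample each, with $x=0$ and $x=\sqrt2$. Their Hessians are $1$ and $3$, and their minimizers are $0$ and $m=\sqrt2/3$. The target holds $N$ copies of a sample with $x=0$. The server holds $N$ copies of a sample with $x=1$ and uses $B=N$.

Here $\Delta G=0$, so $\hw^-\to w_-^*=3m/4$. A round of retraining maps $w$ to $\frac{17}{36}w+\frac38m$, so $\hw^r\to27m/38$. For every $N$, the left side of \eqref{eq:printed} thus tends to $(3m/76)^2=1/2888$.

On the other hand, $\sigma_{\cL}\le\sum_kp_k\overline{\cL}_k(0)=1/(3N+6)$. The points $\hw$, $w^*$, and $w_-^*$ lie in $[0,m]$, and $v^*=\hw-w_-^*$, so $\xi_{\tF}\le(w^*-v^*)^2\le4m^2$. The right side of \eqref{eq:printed} is therefore $O(1/N)$, and the inequality fails for large $N$, although $\rho=0$.

\section{Conclusion}
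One recursion and the identity \eqref{eq:newton} suffice to compare \remove{} with retraining. They prove the repaired theorem of~\cite{jin} in general, and its printed form when the target client and the Hessian error are of moderate size. The counterexamples show that the printed form needs some such restriction. We have not tried to optimize the thresholds in Corollary~\ref{cor:printed}.

\section*{Supplementary Material}

\subsection*{A. Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\hw,\ \hw^r,\ \hw^-$ & outputs of training, retraining, and removal\\
$w^*,\ w_-^*,\ \delta$ & optima with and without the target, and their distance\\
$\Delta,\ \Delta_-$ & FedAvg error constants for training and retraining\\
$H_p,\ \Delta G,\ \rho$ & server Hessian, its error, and its relative error\\
$v^*,\ \xi$ & minimizer and noise level of the server's problem\\
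$R,\ M,\ T,\ B$ & rounds, local steps, server steps, and server batch size\\
$\overline h$ & $h-\min h$\\
\bottomrule
\end{tabular}
\end{center}

\subsection*{B. Related Work}
Three lines of work bear on the proof.
\begin{enumerate}
\item \textbf{Newton-step unlearning.} Guo et al.~\cite{guo} remove data by a Newton step, which is exact for quadratic losses. Golatkar et al.~\cite{golatkar} apply it to linearized networks and compute it by SGD. The federated algorithm studied here and the three-term form of the bound are due to Jin et al.~\cite{jin}. Basaran et al.~\cite{basaran} analyze a surrogate Hessian at an exactly trained, centralized model. Quan et al.~\cite{quan} obtain exact federated unlearning for ridge regression by a different protocol, which transmits sufficient statistics. Identity \eqref{eq:newton} is the classical error equation of a preconditioned linear iteration.

\item \textbf{SGD with function-value noise.} The one-step estimate in Lemma~\ref{lem:one} adapts the analysis of Loizou et al.~\cite[Corollary~3.3]{loizou}. They show that centralized SGD reaches a squared distance of $2/\mu$ times the gap between the optimal loss and the mean of the individual optimal losses. The minibatch computation in Step~2 below is standard; see~\cite{gower}.

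\item \textbf{Local SGD.} Qin et al.~\cite{qin} follow each client's own distance to the optimum, under the assumption that all losses share a minimizer. Lemma~\ref{lem:one} combines that idea with the estimate of~\cite{loizou}. The heterogeneity measure $\sigma_{\cL}$ appears in Li et al.~\cite{li}. Mukherjee et al.~\cite{mukherjee} obtain a radius of the same type for federated Polyak steps through an error-feedback analysis. Drift analyses such as~\cite{scaffold} can give errors that vanish with the step size. Lemma~\ref{lem:one} does not, and a bound in terms of $\Delta$ does not require it. The bias of FedAvg used in our second counterexample is well known~\cite{li,pathak}.
\end{enumerate}
What we add is the reduction of the whole unlearning bound to these elementary steps, the repaired constants, and the counterexamples.

\subsection*{C. Proof of the Bound}

\subsubsection*{1) Two facts about quadratics}
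If $h$ is quadratic with Hessian $\mu I\preceq H\preceq\beta I$, then
\begin{equation}
\label{eq:facts}
\langle\nabla h(w),w-u\rangle\ge\overline h(w)-\overline h(u)+\frac\mu2\|w-u\|^2,
\qquad
\|\nabla h(w)\|^2\le2\beta\,\overline h(w).
\end{equation}
The first follows from Taylor's formula at $w$, and the second from $H^2\preceq\beta H$.

\subsubsection*{2) The recursion}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
For a local step of client $k$, expand the square and use \eqref{eq:moment} and \eqref{eq:facts}:
\begin{align*}
\E\|w-\eta g-u\|^2
&=\E\|w-u\|^2-2\eta\,\E\langle\nabla h_k(w),w-u\rangle+\eta^2\E\|g\|^2\\
&\le(1-\eta\mu)\E\|w-u\|^2+2\eta\,\overline h_k(u)+\eta^2s^2-2\eta(1-\eta\beta)\E\overline h_k(w).
\end{align*}
The last term can be dropped because $\eta\beta\le1$. Let $\Phi=\sum_kp_k\E\|w_k-u\|^2$, where $w_k$ is the current weight of client $k$. One step by every client changes $\Phi$ to at most
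\[
(1-\eta\mu)\Phi+2\eta\sum_kp_k\overline h_k(u)+\eta^2s^2.
\]
Replacing every $w_k$ by $\sum_jp_jw_j$ does not increase $\Phi$, by convexity of the squared norm. After the last such replacement, $\Phi=\E\|w^R-u\|^2$. Summing the geometric series over the $RM$ local steps proves the claim.
\end{proof}

\subsubsection*{3) The main result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\varepsilon$ for any term of the order stated for $\varepsilon_{R,T}$. Put $X=\|\hw-w^*\|$ and $Y=\|\hw^r-w_-^*\|$.

\textbf{Step 1: Training and retraining.} Unbiasedness gives $\E\|g\|^2\le\E\|\nabla\cL_k(w)\|^2+\sigma^2$. By \eqref{eq:facts}, condition \eqref{eq:moment} holds with $s=\sigma$. Apply Lemma~\ref{lem:one} to the two runs, with $u=w^*$ and $u=w_-^*$. Since $\eta_l\le1/(\beta M)$,
\begin{equation}
\label{eq:XY}
\E X^2\le\Delta/2+\varepsilon,\qquad \E Y^2\le\Delta_-/2+\varepsilon.
\end{equation}

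\textbf{Step 2: Server SGD.} Condition on both runs, so that $\tF$ is fixed. The variance of a batch mean is at most $1/B$ times that of one draw. By \eqref{eq:facts}, the batch gradient at a point $v$ therefore satisfies
\[
\E\|g\|^2\le\Bigl(1-\frac1B\Bigr)\|\nabla\tF(v)\|^2+\frac1{Bn_p}\sum_i\|\nabla\tF_i(v)\|^2
\le2\beta\{\tF(v)-\min\tF\}+\frac{2\beta\xi_0}B.
\]
Apply Lemma~\ref{lem:one} with one client, one step per round, $u=v^*$, and $s^2=2\beta\xi_0/B$. This is allowed because $\eta_r\le\mu/\beta^2\le1/\beta$. Write $z_t=v_t-v^*$ and remove the conditioning to obtain
\[
\E\|z_T\|^2\le(1-\eta_r\mu)^T\,\E\|z_0\|^2+\frac{2\xi}{B\beta}.
\]
Since $\nabla\tF(v_t)=H_pz_t$, we also have $\E[z_t\mid\hw,\hw^r]=(I-\eta_rH_p)^tz_0$. With $e$ as in \eqref{eq:split}, it follows that
\[
|\E\langle e,z_T\rangle|\le(1-\eta_r\mu)^T\,\E\bigl[\|e\|\,\|z_0\|\bigr].
\]
The vectors $e$ and $z_0$ are fixed affine functions of $(\hw,\hw^r)$, so \eqref{eq:XY} bounds their second moments uniformly in $R$. Expanding the square in \eqref{eq:split} gives
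\begin{equation}
\label{eq:reduce}
\E\|\hw^- -\hw^r\|^2\le\E\|e\|^2+\frac{2\xi}{B\beta}+\varepsilon.
\end{equation}

\textbf{Step 3: The two bounds.} By the definition of $e$, we have $\|e\|\le Y+\rho X+\rho\delta$. Hence $\|e\|^2\le2Y^2+4\rho^2(X^2+\delta^2)$, and \eqref{eq:XY} and \eqref{eq:reduce} give \eqref{eq:mainA}.

For \eqref{eq:mainB}, drop the target's nonnegative term from $\sigma_{\cL}$:
\[
\frac{\sigma_{\cL}}{1-p_c}\ge\sum_{k\ne c}\widetilde p_k\overline{\cL}_k(w^*)
=\sigma_{\cL}^-+\cL_-(w^*)-\cL_-(w_-^*)\ge\sigma_{\cL}^-+\frac\mu2\delta^2.
\]
Thus $\Delta_-+2\delta^2\le\Delta/(1-p_c)$, and \eqref{eq:XY} yields
\begin{equation}
\label{eq:sum}
\E[X^2+Y^2+\delta^2]\le\gamma\Delta+\varepsilon.
\end{equation}
By Cauchy--Schwarz, $\|e\|^2\le(1+2\rho^2)(X^2+Y^2+\delta^2)$. Combining this with \eqref{eq:reduce} and \eqref{eq:sum} gives \eqref{eq:mainB}.
\end{proof}

\end{document}
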